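# Stochastic Processing Networks With Random Departure and Memory: An Exact Stability Criterion and an Inverse-Ackermann Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies stochastic processing networks (SPNs) whose activities have random outcomes of finite support and whose behavior depends on a finite, observed state that the scheduler may influence. Markov channels, multi-slot transmissions and setup times all fit this model. For such networks, flow conservation does not decide whether the expected backlog can be kept bounded.

We give a necessary and sufficient condition for stabilizability from some initial backlog, and from the empty network under an idling assumption. It covers cyclic networks and boundary rates, and deciding it is coNP-complete. When it holds, a scheduler that knows the statistics keeps an exponential moment of the backlog bounded. When it fails, every scheduler has time-average expected backlog at least $\alpha_j(t)-c$, where $j$ and $c$ depend only on the network and $\alpha_1=\log$, $\alpha_2=\log^*,\dots$ are the levels of the inverse Ackermann hierarchy. This gap is sharp. For every $j$ we construct a network with $j+1$ queues and a scheduler-controlled state whose optimal time-average expected backlog is $\Theta(\alpha_j(t))$.

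## I. Introduction

In store-and-forward networks, strict flow conservation is enough for back-pressure scheduling to keep the expected backlog bounded [2]. Inter-session network coding (INC) breaks this picture, because one transmission may need packets from several queues and its effect depends on who receives it. Kuo and Wang [1] modeled INC as an SPN with *random departure*. For acyclic networks with i.i.d. channel quality, they showed that the queues can be made to grow *sublinearly* at every strictly feasible rate. They suggested, without proof, that sublinear growth can be turned into bounded queues. Periodic channels and rate adaptation were assessed by numerical experiments.

Two examples show what can go wrong. The first is due to Jiang and Walrand [3]. One activity moves a packet from queue 1 to queue 2 or queue 3 at random, and another removes one packet from each of queues 2 and 3. Flow is conserved at low load, but $Q_2-Q_3$ is a random walk that no scheduler can steer.

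The second example involves memory. Suppose a transmission must be repeated until it is acknowledged, and each attempt uses up a stored packet. Any finite stock is eventually exhausted by a long run of failures. If restocking in the middle of a transmission leaves a permanent trace, the backlog must grow, even though the expected flows balance.

These examples raise two questions. **Challenge 1:** Exactly when can the expected backlog be kept bounded? **Challenge 2:** How slow must the growth be before we can conclude that bounded backlog is achievable? We answer both for SPNs with a finite observed state and increments of finite support.

*Contribution 1:* A network is stabilizable from some initial backlog if and only if it has a nonempty set of actions that is *controllable* and *safe* (Proposition 1). Stabilizability then implies a bounded exponential moment. Under an idling assumption the network may start empty.

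*Contribution 2:* This condition is decidable, and is coNP-complete (Proposition 3). By comparison, stability of a *given* scheduling policy is undecidable in general [5].

*Contribution 3:* Every network that is not stabilizable has average backlog at least $\alpha_j(t)-c$ for some $j$ and $c$ (Proposition 2). The conversion suggested in [1] is therefore valid if "sublinear" is replaced by "slower than every $\alpha_j$."

*Contribution 4:* No single level $\alpha_j$ can serve as this threshold. Each of the orders $\log t,\ \log^*t,\ \log^{**}t,\dots$ is the exact optimal average backlog of an explicit network with a controlled state (Proposition 4).

Section II gives the model and reviews existing results. Sections III and IV present the criterion and the scheduler, and Section V combines them. Section VI constructs the slowly growing networks, and Section VII concludes. The longer proofs are in the appendices.

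## II. Problem Formulation and Existing Results

### A. Problem Formulation

*States and actions:* There are $K\ge1$ queues, a finite state set $\Sigma$, and a finite set $\mathcal A$ of $N$ actions. An action $a$ belongs to a state $s_a$ and has a requirement vector $r_a\in\mathbb Z_+^K$. It has a finitely supported distribution of *outcomes* $(v,s')$, where $v\in\mathbb Z^K$, $v\ge-r_a$ and $s'\in\Sigma$. Vector inequalities are coordinatewise, and $|\cdot|$ is the $\ell_1$ norm. Let $b$ bound all $|v|$, and let $p$ be the smallest outcome probability.

*Dynamics:* The *configuration* in slot $t$ is $(s(t),Q(t))$. Action $a$ is feasible if $s_a=s(t)$ and $Q(t)\ge r_a$. Once it is chosen, a fresh outcome $(v,s')$ is drawn and the configuration becomes $(s',Q(t)+v)$. The increment $v$ includes external arrivals. We say $(s,x)$ *dominates* $(s,x')$ if $x\ge x'$.

*Schedulers:* A scheduler may randomize and use the whole past. It must almost surely choose a feasible action in every slot. Its average backlog is
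$$\bar Q(t)=\frac1t\sum_{\tau<t}\mathsf E|Q(\tau)|,$$
and it is *stable* if $\sup_t\bar Q(t)<\infty$.

*Idling:* The *idling assumption* says that every state has an action with $r_a=0$, and that such actions can lead from any state to any other. Define *fillable* queues inductively: queue $k$ is fillable if some action that requires only fillable queues has an outcome with $v_k>0$. Starting from the empty network, the other queues stay empty. They can be deleted, together with the actions that require them. We call a network *open* if it satisfies the idling assumption and all its queues are fillable.

The model of [1] is the case where the state is the channel quality and an action is a service activity or idling. The idling assumption holds there, and it continues to hold for any irreducible Markov channel. A controlled state can also record an unfinished transmission or a setup.

*Growth scales:* Write $f^{(n)}$ for the $n$-fold iterate of $f$, and put
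$$A_1(n)=2^n,\qquad A_{j+1}(n)=A_j^{(n)}(1),\qquad \alpha_j(t)=\min\{n\ge0:A_j(n)\ge t\}.$$
Thus $\alpha_1(t)=\lceil\log_2t\rceil$ and $\alpha_2(t)=\log^*t$. The functions $A_j$ are increasing, and $A_{j+1}(n)\ge A_j(n)>n$. It is classical that every primitive recursive function of $n$ is at most $A_j(n+c)$ for some $j$ and $c$.

### B. Existing Results on SPNs

The schedulers of [3], [4] treat deterministic departure, and [1] obtains sublinear growth with random departure. Exact stability criteria are known for two special classes. Brázdil and Kiefer [6] treat controlled branching networks, where each service takes a job from a single queue, and they also obtain exponential moments. Nguyen and Bušić [7] and Mathieu [8] treat stochastic matching on hypergraphs. Nazarathy, Rojas-Nandayapa and Salisbury [9] use linear martingales to rule out stabilization, and our controllability condition builds on that obstruction.

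### C. Existing Results on Counter Systems

Our model is a Markov decision process over a vector addition system with states. Qualitative reachability for such systems is studied in [10], and termination times and counter sizes in [11]. To our knowledge, stabilizability has not been characterized for them. We use two published results.

**Fact 1** ([12], [13]). Fix $K$, $\Sigma$ and a primitive recursive function $g$. There is a primitive recursive function $\ell$ with the following property. Any sequence of configurations $(s_i,x_i)$, $0\le i\le\ell(m)$, with $|x_i|\le g(i,m)$ contains a term that dominates an earlier term.

**Fact 2** ([14], [15]). Consider a finite turn-based game whose edges carry integer vectors, written in binary, and in which some edges are marked. The controller must keep the running sum above a bound that she fixes in advance, and must traverse marked edges infinitely often. If she can win, she can win with finite memory. Deciding whether she can win is in coNP.

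## III. The Proposed Stability Criterion

### A. Controllable Sets and Safe Sets

Consider a function $Y(s,x)=y\cdot x+h(s)$ with $y\in\mathbb R^K$ and $h:\Sigma\to\mathbb R$. Its *increment* on the outcome $(v,s')$ of $a$ is $y\cdot v+h(s')-h(s_a)$.

**Definition 1.** A set $S\subseteq\mathcal A$ is *controllable* if the following holds for every such $Y$. If the expected increment of $Y$ is nonnegative for every $a\in S$, then its increment is zero on every outcome of every $a\in S$.

In the first example of Section I, $Y=x_2-x_3$ shows that no controllable set contains the splitting activity. The function $Y=x_1$ then excludes all remaining actions.

**Definition 2.** A *protocol* is a finite strongly connected directed graph in which each node $z$ carries an action $a_z$ and a *stock* $x_z\in\mathbb Z^K$. Write $s_z$ for the state of $a_z$. The edges leaving $z$ correspond to the outcomes of $a_z$, and the edge for $(v,s')$ must lead to a node $z'$ with
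$$s_{z'}=s',\qquad x_{z'}\le x_z+v. \tag{1}$$
The vector $x_z+v-x_{z'}\ge0$ is the *surplus* of the edge. A set $S$ is *safe* if it is exactly the set of actions of some protocol. It is *stabilizing* if it is nonempty, safe and controllable.

Given enough initial backlog, a protocol never runs out of packets. It need not be stable, since surpluses accumulate. Safety depends only on which outcomes are possible, not on their probabilities.

**Observation 1.** Suppose a deterministic finite-memory rule for choosing actions keeps the cumulative increment uniformly bounded below on all sample paths. Then each reachable recurrent class of its chain of (state, memory) pairs is a protocol. Indeed, (1) holds if $x_z$ is the coordinatewise minimum of the cumulative increments over all paths from the start to $z$.

### B. Main Results

**Proposition 1.** The following are equivalent.

(a) There is a stabilizing set.

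(b) For some initial configuration, some scheduler and some $\theta>0$, we have $\sup_t\mathsf E e^{\theta|Q(t)|}<\infty$.

(c) For some initial configuration, some scheduler and some $B$,
$$\limsup_{t\to\infty}\frac1t\sum_{\tau<t}\mathsf{Prob}(|Q(\tau)|\le B)>0.$$

For an open network, the initial configuration in (b) may be taken to be the empty network in any state.

Stability lies between (b) and (c), so we call the network *stabilizable* when these conditions hold.

**Proposition 2.** If the network is not stabilizable, there are $j$ and $c$, depending only on the network, such that
$$\bar Q(t)\ge\alpha_j(t)-c$$
for every initial configuration, every scheduler and every $t\ge1$.

Both converses follow from one lemma.

**Lemma 1.** Suppose there is no stabilizing set. Then there is a primitive recursive function $F$ with the following property. If some scheduler visits some configuration $(s,x)$ with $|x|\le n$ at least $t/n$ times in expectation during the first $t$ slots, then $t\le F(n)$.

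*Outline of the proof:* We examine a typical excursion from $(s,x)$. If $t$ is very large, the actions split into frequent ones and overwhelmingly rarer ones. Fact 1 turns the likely excursions into a protocol for the frequent actions, and a martingale estimate shows that these actions are controllable. The details are in Appendix A.

*Proof of Proposition 2:* By Proposition 1 there is no stabilizing set. Let $B=\lceil\bar Q(t)\rceil+1$. In expectation, at least $t/2$ of the first $t$ slots have backlog at most $2B$. Hence Lemma 1 applies with $n=2|\Sigma|(2B+1)^K$. It bounds $t$ by a primitive recursive function of $B$, so $t\le A_j(B+c)$ for some fixed $j$ and $c$. ∎

## IV. The Proposed Scheduling Solution

Fix a stabilizing set $S$ and a protocol for it, with node set $Z$. The scheduler alternates between two modes. It *steers* toward the origin in expectation, as in discrete-review control [16]. When packets become scarce, it uses the protocol to *recover*. We ignore feasibility at first, and then show that a finite initial backlog guarantees it.

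### A. Steering

The *graph of $S$* has the states of $S$ as vertices and the outcomes of its actions as edges. It is the image of the protocol, so it is strongly connected. Let $L$ be the linear span of the total increments of its closed walks.

Fix a starting state $s_0$. Let $\varphi(s)$ be the total increment of a fixed path from $s_0$ to $s$, with $\varphi(s_0)=0$. Put
$$X(t)=Q(t)-Q(0)-\varphi(s(t)).$$
The increments $v+\varphi(s)-\varphi(s')$ of $X$ lie in $L$, as one sees by appending a path back to $s_0$. From now on we replace $v$ by this increment, replace $x_z$ by $x_z-\varphi(s_z)$, and enlarge $b$ accordingly. This preserves (1), $L$ and controllability. If $L=\{0\}$, then $X\equiv0$ and the backlog is bounded, so assume $L\ne\{0\}$.

A *flow* is a probability vector $\mu$ on $S$ under which $s_a$ and the next state have the same distribution. Its *drift* is $\sum_a\mu_a\mathsf E_a[v]$.

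**Lemma 2.** There is $\delta_0>0$ with the following property. For each starting state of $S$ and each $\Delta\in L$ with $|\Delta|\le\delta_0m$, some schedule of $m$ slots within $S$ changes $X$ by $\Delta+\xi$. Here $|\xi|\le(b+\delta_0)m$, and $\mathsf E|\xi|=o(m)$ uniformly in the state and in $\Delta$.

*Proof:* The drifts form a polytope in $L$. If $0$ is not in its interior relative to $L$, then some nonzero $y\in L$ has nonnegative inner product with every drift. Linear programming duality gives $h$ such that $y\cdot x+h(s)$ has nonnegative expected increment for all $a\in S$. By controllability all its increments vanish. Summing along closed walks gives $y\perp L$, a contradiction.

Strictly positive flows are dense among all flows. Each is realized by a stationary randomized rule with an irreducible state chain. So finitely many such rules have drifts whose convex hull contains a ball of $L$ around $0$, of radius $\delta_0$ say. Time-share among these rules and apply the ergodic theorem. ∎

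### B. Recovery

Let $Z_s=\{z:s_z=s\}$. Let $\tilde x_z$ be $x_z$ minus the average stock over $Z_{s_z}$, so that $\sum_{z\in Z_s}\tilde x_z=0$. Let $u\ge0$ be the sum of the surpluses of all edges of the protocol.

For $x\in L$, define the *shortage* $\gamma(x)$ as the least $r\ge0$ for which there are real weights $\lambda_z\ge0$ with
$$\sum_{z\in Z_s}\lambda_z=r\ \ \text{for every state } s\text{ of }S,\qquad x\ge\sum_z\lambda_z\tilde x_z-ru. \tag{2}$$
Adding uniform weights on each $Z_s$ shows that every $r\ge\gamma(x)$ also admits such weights. One may think of $\lambda_z$ as the number of copies of the protocol that are paused at $z$. Switching between copies of a strategy at a common state is an idea from energy games [14].

**Lemma 3.** The function $\gamma$ is finite, positively homogeneous and subadditive on $L$. There is $\kappa\ge1$ such that, for all $x\in L$:

(i) $\gamma(x)\le\kappa|x|$ and $x\ge-\kappa\gamma(x)\mathbf 1$.

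(ii) For $0\le\rho\le\gamma(x)$, some $\bar x\in L$ has $|\bar x-x|\le\kappa\rho$ and $\gamma(\bar x)\le\gamma(x)-\rho$.

*Proof:* Homogeneity and subadditivity follow from (2). Each edge of the graph of $S$ is the image of a protocol edge $z\to z'$, and
$$x_{z'}-x_z\le v\le x_{z'}-x_z+u.$$
Let $w$ be the total increment of a closed walk. Summing along the walk shows that both $w$ and $-w$ are bounded below by a sum of differences $x_z-x_{z'}$ with $s_z=s_{z'}$, minus a multiple of $u$. Each such difference equals $\tilde x_z+\sum_{z''\in Z_{s_z}\setminus\{z'\}}\tilde x_{z''}$. With uniform weights on the other sets $Z_s$, this has the form required in (2). Hence $\gamma(\pm w)<\infty$. So $\gamma$ is finite on $L$, and (i) follows.

The set $\{x\in L:\gamma(x)\le1\}$ is a polyhedron, so it is the sum of a polytope $\Pi$ and a cone on which $\gamma=0$. For $\gamma(x)>0$, write $x=\gamma(x)k+x'$ with $k\in\Pi$ and $\gamma(x')=0$. Then $\bar x=x-\rho k$ proves (ii). ∎

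**Lemma 4.** For every integer $d\ge1$ there is a random variable $T_d$, with a finite exponential moment, that has the following property. Let $G\ge(d+1)|Z|$ and $\gamma(X)\le G$. Then a procedure within $S$ reaches $\gamma(X)\le G-d$ in a time stochastically dominated by $T_d$. Throughout the procedure, $X\ge-C(G+1)\mathbf 1$, where $C$ depends only on the protocol.

The point is that $T_d$ depends on neither $G$ nor $X$.

*Proof:* Take weights as in (2) with $r=G$. Place a pointer $z$ on a node $z_0$ of the current state. We maintain the inequality
$$X\ge\sum_{z'}\lambda_{z'}\tilde x_{z'}-Gu+(x_z-x_{z_0})+U, \tag{3}$$
where $U\ge0$ is the total surplus of the edges traversed so far. Two operations preserve (3) and the sums $\sum_{z'\in Z_s}\lambda_{z'}=G$.

- A *step* activates $a_z$ and moves the pointer along the edge of the observed outcome.
- An *exchange* is allowed when $\lambda_z<d$. Choose $z^*\in Z_{s_z}$ of largest weight, so that $\lambda_{z^*}\ge d+1$. Transfer one unit of weight from $z^*$ to $z$, and move the pointer to $z^*$. This takes no time, and it preserves (3) because $\tilde x_z-\tilde x_{z^*}=x_z-x_{z^*}$.

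First take steps, exchanging whenever allowed, until all weights are at least $d$. This needs at most $d|Z|$ exchanges. Next take steps until every edge has been traversed $d$ times, and then until the pointer is at $z_0$.

Between exchanges the pointer is an irreducible finite Markov chain. The duration is therefore a sum of a bounded number of hitting times, each with a uniformly geometric tail. This gives $T_d$.

At the end $U\ge du$. Subtracting $d/|Z_s|$ from each weight in each $Z_s$ turns (3) into (2) with $r=G-d$. The lower bound on $X$ follows from (3). ∎

### C. The Scheduler and Its Performance

Put $\delta=\delta_0/(\kappa+1)$ and $\Psi(x)=|x|+\kappa\gamma(x)$. Given $x\in L$ and a block length $m$, apply Lemma 3(ii) with $\rho=\min\{\gamma(x),\delta m\}$. Let $\hat x$ be obtained by moving $\bar x$ straight toward the origin by the distance $\min\{|\bar x|,\delta m\}$. Since $\Psi(\bar x)\le\Psi(x)$,
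$$|\hat x-x|\le\delta_0m,\qquad\gamma(\hat x)\le(\gamma(x)-\delta m)^+,\qquad\Psi(\hat x)\le(\Psi(x)-\delta m)^+. \tag{4}$$

Let $d=\lceil\kappa bm\rceil$ and $G\ge(d+1)|Z|$. Starting from $X=0$, the scheduler repeats the following *round*.

1. If $\gamma(X)>G-d$, run the recovery of Lemma 4.
2. From the resulting point $x$, steer toward $\hat x$ for $m$ slots, using Lemma 2.

One slot raises $\gamma$ by at most $\kappa b$, so $\gamma\le G$ throughout step 2. Together with Lemmas 3 and 4, this bounds $X$ below on every sample path. Hence every chosen action is feasible if all coordinates of $Q(0)$ are large enough.

**Lemma 5.** For suitable $m$ and $G$, there is $\theta>0$ with $\sup_t\mathsf E e^{\theta|X(t)|}<\infty$.

The proof is in Appendix B.

## V. The Combined Solution

### A. Proof of Proposition 1

Lemma 5 gives (a)⇒(b), and Markov's inequality gives (b)⇒(c). Under (c), one of the finitely many configurations with $|x|\le B$ is visited at least $t/n$ times in expectation, for a fixed $n\ge B$ and arbitrarily large $t$. Lemma 1 then gives (a). For the last statement we need one more lemma.

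**Lemma 6.** In an open network, for any $r\in\mathbb Z_+^K$ and any state $s$, there is a deterministic finite-memory procedure that stops in state $s$ with a net increment of at least $r$. It is feasible from every configuration, and its duration has a finite exponential moment.

*Proof:* Any state can be reached almost surely by following shortest paths of zero-requirement actions, and these decrease no queue. Number the queues in the order in which they were found fillable, with witnesses $a_1,\dots,a_K$.

Procedure $k$ repeats the following until an outcome of $a_k$ has $v_k>0$. It runs procedures $1,\dots,k-1$ often enough to add $r_{a_k}$, goes to the state of $a_k$, and activates $a_k$. Each repetition has a nonnegative net increment and succeeds with probability at least $p$. So procedure $k$ adds a packet to queue $k$.

Run each procedure $k$ exactly $r_k$ times, and then go to $s$. The result is a finite Markov chain that stops almost surely, so its duration has a geometric tail. ∎

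From the empty network, use Lemma 6 to build the initial backlog needed in Section IV and to reach $s_0$. Then run the scheduler of Section IV. If the first phase lasts $\tau_0$ slots, then $|Q(t)|\le b\tau_0+C+|X((t-\tau_0)^+)|$, and $X$ is independent of $\tau_0$. This proves Proposition 1. ∎

### B. Deciding Stabilizability

**Proposition 3.** Let the network be given with rational probabilities and all numbers in binary. Deciding stabilizability is coNP-complete. It is coNP-hard already for open networks with one state.

The proof is in Appendix C.

### C. Application to INC

**Corollary 1.** Suppose the network is open and $0$ is an interior point, in $\mathbb R^K$, of the set of drifts of flows on $\mathcal A$. Then Proposition 1(b) holds from the empty network.

*Proof:* Cycle through all actions, running Lemma 6 before each one to make it feasible. By Observation 1, $\mathcal A$ is safe.

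Suppose $y\cdot x+h(s)$ has nonnegative expected increments. Averaging over flows shows that $y$ has nonnegative inner product with every drift, so $y=0$. Then every successor of a state that maximizes $h$ also maximizes $h$, so $h$ is constant. Hence $\mathcal A$ is controllable. ∎

Consider the seven-operation virtual network of [1], with positive arrival rates and positive transition probabilities. The mean departure vectors of NC1, NC2, DX1, DX2 and RC span $\mathbb R^5$, so every strictly feasible rate satisfies Corollary 1. That network can therefore be scheduled with a bounded exponential moment under any finite irreducible Markov channel, periodic or not. Related stability results for two-receiver channels with memory appear in [17].

## VI. Networks With Slowly Growing Backlog

We now show that every level in Proposition 2 occurs. The construction uses lexicographically ordered counters, as do the lower bounds for Fact 1 [13]. Here the network places no limit on the size of a refill. Only the cost of holding packets does.

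The network $\mathcal N_j$ has queues $0,1,\dots,j$ and states $\mathsf T$ (transmit), $\mathsf R$ (reset) and $\mathsf F_1,\dots,\mathsf F_{j-1}$ (refill). A packet *taken* from queue $j$ goes to queue $0$. A packet taken from one of the queues $1,\dots,j-1$ leaves the network. The actions are as follows.

- In $\mathsf T$, *transmit*: take a packet from queue 1. With probability $7/8$ the transmission succeeds and the state becomes $\mathsf R$. Otherwise it fails and the state stays $\mathsf T$.
- In $\mathsf T$, for $1\le i<j$: take a packet from queue $i+1$ and enter $\mathsf F_i$.
- In $\mathsf F_i$: add a packet to queue $i$ and stay, or return to $\mathsf T$.
- In $\mathsf R$: take a packet from one of the queues $1,\dots,j-1$, or move a packet from queue $0$ to queue $j$, or go to $\mathsf T$.
- In any state, *override*: add a packet to queue $0$ and go to any chosen state.

The network is open. From the empty start, $Q_0+Q_j$ equals the number of overrides so far.

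**Proposition 4.** For every $j\ge1$ there are $c,C>0$ such that, for $\mathcal N_j$ started empty:

(i) Some scheduler has $\mathsf E|Q(t)|\le C\alpha_j(t)$ for all $t\ge2$.

(ii) Every scheduler has $\bar Q(t)\ge c\,\alpha_j(t)-C$ for all $t\ge1$.

*Outline of the proof:* A run of $f$ failures has probability $8^{-f}$, so after $f$ failures the scheduler can afford a refill that is exponential in $f$. Each queue iterates the effect of the queue below it. Thus $n$ packets in queue $j$ postpone the next override for about $A_j(n)$ slots. The details are in Appendix D.

By Proposition 1 and part (ii), no $\mathcal N_j$ is stabilizable. Already $\mathcal N_2$, with three queues and three states, has optimal average backlog $\Theta(\log^*t)$.

## VII. Conclusion

We have characterized stabilizability for SPNs with random departure, a finite observed state and increments of finite support. Either an exponential moment of the backlog can be kept bounded, or the average backlog grows at least at some level of the inverse Ackermann hierarchy. Every level is attained.

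Our scheduler uses the statistics of the network, and we have not optimized its constants. For networks that are not open, we do not determine which initial backlogs permit stabilization. The networks $\mathcal N_j$ use a controlled state, and we do not know whether channel memory alone can produce such slow growth.

## Appendix

### A. Proof of Lemma 1

Let $q=(s,x)$ with $|x|\le n$, and let $V\ge t/n$ be the expected number of visits to $q$ in the first $t$ slots.

*Step 1: A typical excursion.* Each visit starts an *excursion*, which is the sequence of actions and outcomes up to the next visit or up to time $t$. Let $\mathsf P_0(\omega)$ be the expected number of excursions equal to $\omega$, divided by $V$. This is a probability distribution with three properties.

- The expected length is at most $t/V\le n$.
- The excursion ends at $q$ except with probability at most $1/V$.
- Given any prefix and the next action $a$, the next outcome has the distribution of $a$.

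*Step 2: Frequent and rare actions.* Let $H(n,e)\ge e$ be a primitive recursive function, to be fixed in Steps 3 and 4. Put $e_0=N$ and $e_{i+1}=(N+1)H(n,e_i)$. Let $S_i$ be the set of actions that an excursion uses with probability at least $1/e_i$. These sets are nonempty and nested, so $S_i=S_{i+1}$ for some $i<N$. Write $S=S_i$ and $e=e_i$.

Suppose $V\ge e_N$. Call an excursion *good* if it uses only $S$ and ends at $q$. The probability $\eta$ of not being good satisfies
$$\eta\le N/e_{i+1}+1/V\le1/H(n,e).$$
We show that $S$ is stabilizing, which is a contradiction. It follows that $t\le nV\le ne_N$, and $ne_N$ is a primitive recursive function of $n$.

*Step 3: $S$ is safe.* Let $\mathcal X(w)$ be the set of configurations at the ends of prefixes of probability at least $1/w$. Such a prefix has length at most $nw$, so its final backlog is at most $n+bnw$. Let $D\ge2$ bound the number of (action, outcome) pairs, and put
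$$w^+=2w\lceil1/p\rceil D^{4nw+1}.$$

Consider an event of probability at least $1/w$, and assume $\eta\le1/(4w)$. Remove from it the excursions that are not good or are longer than $4nw$. This leaves probability at least $1/(2w)$ on at most $D^{4nw+1}$ sequences. So the event contains a good excursion of probability at least $1/(2wD^{4nw+1})$. By the third property in Step 1, *every outcome of every action along this excursion leads into $\mathcal X(w^+)$.*

Let $w_0=e$ and $w_{k+1}=w_k^+$. Suppose that for each $k\le\ell$, some element of $\mathcal X(w_{k+1})$ dominates no element of $\mathcal X(w_k)$. These elements form a sequence in which no term dominates an earlier one. Their sizes are bounded by a primitive recursive function of $k$ and $n+e$. By Fact 1 this is impossible for a suitable primitive recursive $\ell=\ell(n+e)$. So for some $k\le\ell$,
$$\text{every element of }\mathcal X(w_{k+1})\text{ dominates an element of }\mathcal X(w_k). \tag{5}$$
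We require $H(n,e)\ge4w_\ell$, so that the previous paragraph applies with $w=w_k$.

For each $\zeta\in\mathcal X(w_k)$, apply it to a prefix of probability at least $1/w_k$ that ends at $\zeta$. The remainder of the resulting good excursion is a *route* from $\zeta$ to $q$. For each $a\in S$, apply it to the event that $a$ is used. Concatenate the resulting good excursions into a *tour* from $q$ to $q$.

Create one node for each step of the routes and of the tour. Label it with the action of that step and the backlog before that step. The recorded outcome leads to the next step, where the end of a route or of the tour leads to the start of the tour. Any other outcome produces a configuration in $\mathcal X(w_{k+1})$, which dominates some $\zeta\in\mathcal X(w_k)$ by (5). Its edge leads to the start of the route of $\zeta$, or to the start of the tour if that route is empty.

All edges satisfy (1), and every node leads to the tour. The nodes reachable from the tour therefore form a protocol whose action set is $S$.

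*Step 4: $S$ is controllable.* Suppose not. Fix a function $Y$ that violates Definition 1, and an action $a\in S$ on which its increment is not always zero. There are finitely many sets $S$, so the constants $c,C$ below depend only on the network.

Let $\sigma$ be the number of steps before the first action outside $S$, or the whole length if there is none. Up to $\sigma$, write the change in $Y$ as $M+I$. Here $I\ge0$ is the sum of the expected increments of the chosen actions, and $M$ is a martingale. Then $\mathsf E_0M_\sigma^2\le Cn$ and $\mathsf E_0M_\sigma=0$. On good excursions, $M_\sigma=-I_\sigma$. By the Cauchy–Schwarz inequality,
$$\mathsf E_0[I_\sigma;\text{good}]=\mathsf E_0[M_\sigma;\text{not good}]\le\sqrt{Cn\eta},\qquad \mathsf E_0|M_\sigma|\le2\sqrt{Cn\eta}.$$

With probability at least $1/e-\eta$, the excursion is good and uses $a$. If $a$ has positive expected increment, then $\mathsf E_0[I_\sigma;\text{good}]\ge c(1/e-\eta)$. Otherwise, the jump of $M$ at the first use of $a$ before $\sigma$ has expected absolute value at least $c(1/e-\eta)$. By optional stopping, this value is at most $2\mathsf E_0|M_\sigma|$.

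Both cases are impossible if $H(n,e)\ge C'ne^2$ for a large constant $C'$. ∎

### B. Proof of Lemma 5

By Lemma 2, choose $m$ so large that the steering error always satisfies
$$(1+\kappa^2)\mathsf E|\xi|\le\delta m/4,\qquad\mathsf E e^{\kappa|\xi|/m}\le e^{\delta/2}.$$
This fixes $d$ and $T_d$. Choose $\Gamma>0$, and then $G\ge(d+1)|Z|$, so that
$$\Gamma(1-e^{-\delta/2})e^{-d/m}\ge b\,\mathsf ET_d,\qquad\Gamma e^{\delta/2-G/m}\le\delta m/4.$$
Define
$$J(x)=e^{(\gamma(x)-G)/m},\qquad\Phi(x)=\Psi(x)+\Gamma J(x).$$

Consider a round that starts at $X$, is at $x$ after step 1, and ends at $X'=\hat x+\xi$. We always have $\gamma(x)\le\gamma(X)$. Step 1 therefore increases $\Psi$ by at most $b$ times its duration. By (4) and Lemma 3(i), when $\Psi(X)\ge\delta m$,
$$\mathsf E\Psi(X')\le\Psi(X)-\tfrac34\delta m+b\,\mathsf ET_d\cdot\mathbf 1\{\gamma(X)>G-d\},$$
$$\mathsf EJ(X')\le e^{-\delta/2}J(X)+e^{\delta/2-G/m}.$$
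If $\gamma(X)>G-d$, then $J(X)\ge e^{-d/m}$. By the choice of $\Gamma$, the decrease in $\Gamma J$ then pays for the recovery. Hence
$$\mathsf E\Phi(X')\le\Phi(X)-\delta m/2\qquad\text{whenever }\Psi(X)\ge\delta m. \tag{6}$$

We finish with the exponential supermartingale argument of [18]. The length $\tau$ of a round is stochastically dominated by $m+T_d$. Also $|\Phi(X')-\Phi(X)|\le\Gamma+(1+\kappa^2)b\tau$, since $J\le1$ at the start and end of a round.

Put $\epsilon=\delta m/(4(m+\mathsf ET_d))$. The variable $\Phi(X')-\Phi(X)+\epsilon\tau$ has a uniformly bounded exponential moment. By (6), its mean is at most $-\delta m/4$ outside $\mathcal B=\{\Psi<\delta m\}$. So for small $\theta_0>0$, the process $\exp(\theta_0(\Phi+\epsilon\cdot\text{time}))$ is a supermartingale along rounds until a round starts in $\mathcal B$.

The function $\Phi$ is nonnegative, and it is bounded on $\mathcal B$. Hence the time between successive round starts in $\mathcal B$ has a uniform exponential tail. If $|X(t)|>\delta m+b\ell$, the last such start up to time $t$ was more than $\ell$ slots earlier. Summing over its possible times gives
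$$\mathsf{Prob}(|X(t)|>\delta m+b\ell)\le Ce^{-c\ell}$$
uniformly in $t$. ∎

### C. Proof of Proposition 3

An *end component* is a nonempty set of actions whose graph is strongly connected and contains every state that its outcomes reach. The maximal end components inside any set of actions are disjoint and can be computed in polynomial time. Every safe set is an end component.

**Claim 1.** If each action of an end component $S$ is used by some protocol within $S$, then $S$ is safe.

*Proof:* Suppose two protocols have nodes $z_1$ and $z_2$ with the same state. Translate the stocks of the second so that $x_{z_1}=x_{z_2}$. Redirect the edges entering $z_1$ to $z_2$, and those entering $z_2$ to $z_1$. The result is a protocol that uses the actions of both.

If a protocol within $S$ does not use all of $S$, then by strong connectivity it misses an action at one of its own states. Merge it with a protocol for that action, and repeat. ∎

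**Claim 2.** Given an end component $S$ and $a\in S$, the statement "no protocol within $S$ uses $a$" has a polynomial-size certificate.

*Proof:* We use the reduction of Chatterjee and Doyen [19] from random moves to adversarial ones. Play starts at $s_a$. In each step the controller chooses an action of $S$. The opponent then either chooses its outcome or lets the controller choose. A step is marked if the opponent chose the outcome or if the action is $a$. The winning condition is that of Fact 2.

Given a protocol that uses $a$, the controller wins by following it. Whenever she may choose, she heads for a node labeled $a$ along a shortest path.

Conversely, take a finite-memory winning strategy and run it against random outcomes. When the outcome is the one she would have chosen, update her memory as if she had chosen it. Otherwise update it as if the opponent had chosen. The cumulative increment is bounded below. From every reachable node, the path of her preferred outcomes must use $a$. So every recurrent class uses $a$, and Observation 1 gives a protocol. Fact 2 now supplies the certificate. ∎

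*Membership in coNP:* Start with all actions and apply the following deletions.

1. Delete an action that lies in no end component of the remaining set.
2. In a maximal end component $S$, find $Y$ with nonnegative expected increments on $S$. Delete an action of $S$ on which the increment of $Y$ is not always zero.
3. In a maximal end component $S$, delete an action used by no protocol within $S$.

No deletion removes an action of a stabilizing set. If no deletion applies and some actions remain, then any maximal end component is controllable, and it is safe by Claim 1. Thus the network is not stabilizable exactly when a sequence of at most $N$ deletions removes all actions.

Each deletion has a polynomial-size certificate. For rule 2, the certificate is a solution of the linear program that asks for nonnegative expected increments and for increment at least 1 on one specified outcome. For rule 3 it comes from Claim 2.

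*Hardness:* We use the game of [14]. Given a 3-CNF formula, create one queue per literal and one action per clause. The action selects a random literal of its clause and moves one packet from the queue of the opposite literal to the queue of the selected one. It is shown in [14] that the controller can avoid running out of packets from some initial backlog, against all outcomes and with finite memory, exactly when the formula is unsatisfiable.

Add one action that puts a packet in every queue. This makes the network open, and the function $Y=\sum_kx_k$ excludes the new action from every controllable set. The clause actions conserve the total backlog. So the network is stabilizable exactly when some protocol consists of clause actions, that is, exactly when the formula is unsatisfiable. ∎

### D. Proof of Proposition 4

Constants in this appendix depend only on $j$.

*Part (i).* Put $n(\tau)=\alpha_j(\tau+1)+1$. In state $\mathsf R$, the scheduler first empties queues $1,\dots,j-1$. It then moves all packets of queue $0$ to queue $j$, overriding as needed, until $Q_j\ge n(\tau)$ in the current slot $\tau$. It then goes to $\mathsf T$, which starts a *session*.

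Let $f$ be the number of failures so far in the session. In $\mathsf T$ the scheduler acts as follows.

- If $Q_1>0$, it transmits.
- Otherwise, let $i+1$ be the lowest nonempty queue among $2,\dots,j$. It enters $\mathsf F_i$, adds $2^f$ packets, and returns.
- If queues $1,\dots,j$ are all empty, it overrides to $\mathsf R$. We then say the session is *lost*.

Suppose queue $i$ is refilled at failure count $f$. If failures continue, queues $1,\dots,i$ are next all empty at count $g_i(f)$, where
$$g_1(f)=f+2^f,\qquad g_{i+1}(f)=g_i^{(2^f)}(f).$$
We have $g_i\ge A_i$ by induction, since $g_{i+1}(f)\ge g_i^{(f)}(1)$.

Consider a session started in slot $\tau$, and let $n=n(\tau)$. For $j=1$, losing it takes at least $n$ failures. For $j\ge2$, it takes at least $g_{j-1}^{(n)}(0)\ge A_j(n-1)\ge\tau+1$ failures. In both cases the probability is at most $(\tau+1)^{-3}$. The expected total number of lost sessions is therefore finite, and
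$$\mathsf E[Q_0(t)+Q_j(t)]\le n(t)+C.$$

If a session has $f$ failures in total, queues $1,\dots,j-1$ are emptied again within $C(f+1)2^f$ slots of its start. The count $f$ is stochastically dominated by a variable $f^*$ with $\mathsf{Prob}(f^*\ge k)=8^{-k}$. Then $\Lambda=C(f^*+1)2^{f^*}$ has a finite second moment.

These queues hold at most $k$ packets $k$ slots after the session starts, and at most one session starts per slot. Their expected total content at any time is thus at most $\sum_kk\,\mathsf{Prob}(\Lambda\ge k)<\infty$. This proves (i).

*Part (ii).* Let $n=\lceil4\bar Q(2t)\rceil+1$, so that
$$\sum_{\tau<2t}\mathsf E|Q(\tau)|\le tn/2. \tag{7}$$
It suffices to show $t\le A_j(Cn)$. This gives (ii) for even horizons. Odd horizons follow because $\bar Q(2t+1)\ge\frac23\bar Q(2t)$ and $\alpha_j(2t+1)\le\alpha_j(t)+2$.

Cut time into *runs*, each ending with a success or an override. No configuration repeats within a run, for three reasons.

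- In $\mathsf R$, the sum $Q_0+\dots+Q_{j-1}$ decreases, and $\mathsf R$ is not re-entered once left.
- Between visits to $\mathsf T$, the vector $(Q_j,\dots,Q_1)$ decreases lexicographically.
- During a stay in $\mathsf F_i$, $Q_i$ increases. Between two such stays, $(Q_j,\dots,Q_{i+1})$ decreases lexicographically.

Call a slot $\tau<t$ *low* if $|Q(\tau)|\le n$. By (7) there are at least $t/2$ low slots in expectation. A run contains at most $\nu=(j+1)(n+1)^{j+1}$ of them. So the expected number of runs with a low slot is at least $t/(2\nu)$.

From the first low slot of such a run, define the *hostile continuation*. It follows the same scheduler, with the same internal randomness, but every transmission fails. It stops at the first override, or at the first *overflow*. An overflow is a backlog above $4n\nu\,16^f$, where $f$ counts the failures since that low slot. If the continuation stops at count $f$, the real process agrees with it with conditional probability $8^{-f}$.

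**Claim 3.** A hostile continuation has at most $M$ failures, where $M=n$ for $j=1$ and $M=A_j(Cn)$ for $j\ge2$.

*Proof:* We have $Q_0+Q_j\le n$ throughout, and $\mathsf R$ is not re-entered. So at most $n$ packets are taken from queue $j$. This settles $j=1$.

Let $j\ge2$. Choose $c$ such that $4n\nu\,16^f\le2^{cf}$ for all $f\ge n$. A *stretch of level $i$* is an interval containing no entry into any $\mathsf F_{i'}$ with $i'\ge i$. We show by induction on $i<j$ that there is a constant $c_i$ with the following property. A stretch of level $i$ that starts at count at most $f$, where $f\ge n$, ends at count at most $A_i^{(c_i)}(f)$.

In a stretch of level $i$, queue $i$ can grow only before the first transmission. It therefore supplies at most $2^{cf}$ packets. For $i=1$, the final count is at most $f+2^{cf}\le A_1^{(c_1)}(f)$.

A stretch of level $i+1$ splits into at most $2^{cf}+1$ stretches of level $i$. Since $f\le A_i^{(f)}(1)$, its final count is at most
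$$A_i^{(c_i(2^{cf}+1))}(f)\le A_{i+1}\big(c_i(2^{cf}+1)+f\big)\le A_{i+1}^{(c_{i+1})}(f).$$

The whole continuation consists of at most $n+1$ stretches of level $j-1$. Its count is therefore at most $A_{j-1}^{(c_{j-1}(n+1))}(n)\le A_j(Cn)$. ∎

Since configurations do not repeat, a hostile continuation lasts at most $2^{C(M+n)}$ slots. Suppose $t$ exceeds this number, so that every continuation stops before slot $2t$.

Let $o_f$ be the expected number of runs whose continuation overflows at count $f$. The real process then has at least $8^{-f}o_f$ such overflow slots in expectation. By (7),
$$8^{-f}o_f\cdot4n\nu\,16^f\le tn/2,\qquad\text{so}\qquad\sum_{f\ge0}o_f\le\frac{t}{4\nu}.$$

Hence, in expectation, at least $t/(4\nu)$ continuations stop with an override. The real process then makes at least $8^{-M}t/(4\nu)$ overrides in expectation while $Q_0+Q_j\le n$. It can make at most $n+1$ such overrides, since each one raises $Q_0+Q_j$ permanently. Thus $t\le4\nu(n+1)8^M$.

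In either case $t\le2^{C(M+n)}$. For $j=1$ this is at most $A_1(C'n)$. For $j\ge2$ it is at most $A_{j-1}^{(c')}(A_j(Cn))=A_j(Cn+c')$ for a constant $c'$. This proves (ii). ∎

## References

[1] W.-C. Kuo and C.-C. Wang, "Robust and optimal opportunistic scheduling for downlink 2-flow network coding with varying channel quality and rate adaptation," arXiv:1410.1851, 2014.

[2] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Automat. Control*, vol. 37, 1992.

[3] L. Jiang and J. Walrand, "Stable and utility-maximizing scheduling for stochastic processing networks," in *Proc. Allerton Conf.*, 2009.

[4] L. Huang and M. J. Neely, "Utility optimal scheduling in processing networks," *Performance Evaluation*, vol. 68, 2011.

[5] D. Gamarnik, "On deciding stability of constrained homogeneous random walks and queueing systems," *Math. Oper. Res.*, vol. 27, 2002.

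[6] T. Brázdil and S. Kiefer, "Stabilization of branching queueing networks," arXiv:1112.1041, 2011.

[7] D. D. Nguyen and A. Bušić, "Stability in stochastic hypergraph matching I: necessary and sufficient criteria," arXiv:2607.23778, 2026.

[8] F. Mathieu, "Online stochastic matchings: Stability on hypergraphs," arXiv:2607.18935, 2026.

[9] Y. Nazarathy, L. Rojas-Nandayapa, and T. S. Salisbury, "Non-existence of stabilizing policies for the critical push-pull network and generalizations," arXiv:1208.5872, 2012.

[10] P. A. Abdulla, R. Ciobanu, R. Mayr, A. Sangnier, and J. Sproston, "Qualitative analysis of VASS-induced MDPs," arXiv:1512.08824, 2015.

[11] M. Ajdarów, "Efficient analysis of polynomial asymptotic estimates for VASS MDPs," arXiv:2503.05006, 2025.

[12] K. McAloon, "Petri nets and large finite sets," *Theoret. Comput. Sci.*, vol. 32, 1984.

[13] D. Figueira, S. Figueira, S. Schmitz, and Ph. Schnoebelen, "Ackermannian and primitive-recursive bounds with Dickson's lemma," in *Proc. LICS*, 2011.

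[14] K. Chatterjee, L. Doyen, T. A. Henzinger, and J.-F. Raskin, "Generalized mean-payoff and energy games," in *Proc. FSTTCS*, 2010.

[15] K. Chatterjee, M. Randour, and J.-F. Raskin, "Strategy synthesis for multi-dimensional quantitative objectives," *Acta Informatica*, vol. 51, 2014.

[16] C. Maglaras, "Discrete-review policies for scheduling stochastic networks: Trajectory tracking and fluid-scale asymptotic optimality," *Ann. Appl. Probab.*, vol. 10, 2000.

[17] M. Heindlmaier and S. Saeedi Bidokhti, "Capacity regions of two-receiver broadcast erasure channels with feedback and memory," arXiv:1612.01487, 2016.

[18] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, vol. 14, 1982.

[19] K. Chatterjee and L. Doyen, "Energy and mean-payoff parity Markov decision processes," arXiv:1104.2909, 2011.
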